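# Fixed-domain likelihood inference for scale-aware tail dependence models and other transformed Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible models for spatial extremes are fitted to many sites and few replicates, but little is known about what their likelihoods can learn in this regime. We develop such a theory for nonlinear transformations of nonstationary Matérn fields, observed at $n\to\infty$ sites in a bounded domain with a fixed number of replicates. The dimension and the known smoothness are arbitrary, and there is no condition on the spacing of the sites. We find the almost sure limit of the log-likelihood and prove local asymptotic mixed normality, with an explicit information matrix, for both complete and threshold-censored data. For complete data we also prove a Bernstein–von Mises theorem. In the scale-aware model of Shi, Zhang, Risser and Shaby, a single realization determines the margins, the range surface, the latent scales and the tail parameter surface at rate $n^{-1/2}$. It therefore determines where the process is locally asymptotically dependent. Lastly, we prove that joint fitting outperforms the usual two-step fit on held-out sites by an amount proportional to their number, a phenomenon those authors observed empirically.

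## 1 Introduction

Assessing the risk from a widespread extreme event requires knowing how far its dependence reaches into the tail. The available records usually cover many stations but only a few dozen years. In this paper we ask what additional stations can tell us when no additional years are available, and we answer the question for a large class of conditionally Gaussian copula models.

Let $Y(s)$ be a spatial process with continuous margins $G_s$. Two sites are asymptotically dependent (AD) if $P[G_s\{Y(s)\}>u\mid G_{s'}\{Y(s')\}>u]$ has a positive limit as $u\to1$, and asymptotically independent (AI) if the limit is zero. Random scale mixtures allow both classes within one family (Huser, Opitz and Thibaud, 2017; Huser and Wadsworth, 2019; Dell'Oro, Gaetan and Opitz, 2026). Shi et al. (2024) let the class change across space by using the copula of

$$X(s)=R(s)^{\phi(s)}g\{Z(s)\},\qquad R(s)=\sum_{k=1}^K w_k(s)S_k. \tag{1}$$

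Here $Z$ is Gaussian, $g=\Phi/(1-\Phi)$, the $S_k$ are Lévy variables and the $w_k$ are compactly supported kernels. Nearby sites are AD where $\phi>1/2$ and AI where $\phi<1/2$. They fit this copula jointly with generalized extreme value (GEV) margins to 590 stations and 75 years of data. Their evidence that the posterior is calibrated comes from simulation. They also find that joint fits predict better than two-step fits, and leave the explanation open.

Each replicate contains only $K$ radial variables, so one might expect the information about $\phi$ to stay bounded as stations are added. Questions of this kind belong to fixed-domain asymptotics (Stein, 1999). For Gaussian Matérn fields in dimension at most three, only one combination of variance and range can be learned (Ying, 1991; Zhang, 2004). Its maximum likelihood estimator and posterior are asymptotically normal (Kaufman and Shaby, 2013; Li, 2022). Simas and Wallin (2026) prove local asymptotic normality on grids. Castruccio (2026) gives a general efficiency theory, including results for arbitrary designs. All of this work concerns stationary Gaussian fields.

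Much less is known for transformed Gaussian fields, although they are widely used (De Oliveira, Kedem and Short, 1997; Xu and Genton, 2017). Chan and Wood (2004) estimate their fractal dimension, and Bevilacqua and Araya (2026) study kriging. Bachoc et al. (2020) treat covariance parameters on increasing domains, and list estimation of the transformation as an open direction. In spatial extremes, Chenavier and Robert (2025) analyze composite likelihoods for Brown–Resnick fields on a fixed domain. The closest full-likelihood results that we know concern diffusion coefficients (Dohnal, 1987; Genon-Catalot and Jacod, 1993). They rely on a one-dimensional index and the Markov property.

We need neither. Our main tool is a chain rule for the quadratic form in the Gaussian likelihood, valid for every sequence of sites. Its proof combines the paralinearization method of Bony (1981) and Meyer (1981) with kriging norms of varying range. We deduce normality of the score from convergence of the observed information, following Sweeting (1980). Section 2 gives the likelihood theory, and Section 3 applies it to Bayesian inference and to model (1). Proofs are in the Appendix.

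## 2 Model

### 2.1 Construction

Let $s_1,s_2,\ldots$ be distinct points of a compact set $\mathcal S\subset\mathbb R^d$, and put $\pi_n=n^{-1}\sum_{i\le n}\delta_{s_i}$. At the first $n$ sites we observe a fixed number $T\ge1$ of fields

$$Y_t(s)=H_{\theta,t}\{V(s),Z_t(s)\},\qquad t=1,\ldots,T, \tag{2}$$

where $\theta$ belongs to an open set $\Theta\subset\mathbb R^p$. The $Z_t$ are independent centered Gaussian fields with the covariance of Paciorek and Schervish (2006),

$$\mathcal C_\theta(s,s')=\frac{\{\rho_\theta(s)\rho_\theta(s')\}^{d/4}}{\bar\rho^{\,d/2}}\,\mathcal M_\nu\!\left(\frac{\|s-s'\|}{\sqrt{\bar\rho}}\right),\qquad \bar\rho=\frac{\rho_\theta(s)+\rho_\theta(s')}2. \tag{3}$$

Here $\mathcal M_\nu$ is the Matérn correlation with unit range and known smoothness $\nu>0$. The function $\rho_\theta(s)$ is positive and smooth on $\Theta\times\mathbb R^d$, where smooth always means $C^\infty$. We write $c_\theta=\rho_\theta^{-\nu/2}$. The deterministic covariate vector $V$ includes the coordinates of $s$ and is locally of Hölder class $C^{\nu'}$ for some $\nu'>\nu$.

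We assume the following throughout.

**(M)** $H_{\theta,t}(v,z)$ is smooth for $(\theta,v)$ near $\Theta\times V(\mathcal S)$ and $z\in\mathbb R$, with $\partial_zH>0$. Both $H$ and $\nabla_\theta H$ are real analytic in $z$. The range of $H_{\theta,t}(v,\cdot)$ is $\{y:e_{\theta,t}(v,y)>0\}$, where $e$ is smooth and $\partial_ye\ne0$ wherever $e=0$.

The last condition accommodates the moving endpoint of the GEV distribution. From Section 2.3 on we also assume:

**(D)** $\pi_n$ converges weakly to a measure $\pi$ whose support is $\mathcal S$.

The sites may cluster arbitrarily, and $\mathcal S$ need not have an interior.

Let $Q_{\theta,t}(v,\cdot)$ be the inverse of $H_{\theta,t}(v,\cdot)$. Let $\Sigma_\theta$ be the covariance matrix at the first $n$ sites, and let $z_{\theta,t}$ be the vector with entries $Q_{\theta,t}\{V(s_i),Y_t(s_i)\}$. Up to a constant, the log-likelihood is

$$\ell_n(\theta)=\sum_{t}\Big[-\tfrac12z_{\theta,t}^\top\Sigma_\theta^{-1}z_{\theta,t}-\tfrac12\log\det\Sigma_\theta+\sum_{i\le n}\log\partial_yQ_{\theta,t}\{V(s_i),Y_t(s_i)\}\Big], \tag{4}$$

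and it is $-\infty$ if an observation lies outside its support. We write $\Theta(Y)$ for the open set of $\theta$ such that $e_{\theta,t}(V,Y_t)>0$ on $\mathcal S$ for every $t$.

### 2.2 The likelihood under dense sampling

The difficulty in (4) is that $\Sigma_\theta^{-1}$ is applied to a nonlinear function of a Gaussian field. The following proposition shows that only the first derivative of that function matters.

**Proposition 1.** *Let $Z$ have covariance (3) with a smooth positive range function $\rho_*$, and put $c_*=\rho_*^{-\nu/2}$. With probability one, for every $\theta\in\Theta$ and every function $F(v,z)$ that is smooth near $\{(V(s),Z(s)):s\in\mathcal S\}$, the vector $F_n=[F\{V(s_i),Z(s_i)\}]_{i\le n}$ satisfies*

$$\frac1nF_n^\top\Sigma_\theta^{-1}F_n-\int\Big\{\frac{c_*}{c_\theta}\,\partial_zF(V,Z)\Big\}^2d\pi_n\longrightarrow0 .$$

This gives the limit of the likelihood, even when the model is misspecified. Suppose that $Y_t=H^*_t(V,Z_t)$, where $H^*_t$ is smooth, $\partial_zH^*_t>0$, and the $Z_t$ have range function $\rho_*$. Let $\ell_n^*$ be (4) evaluated at $(H^*,\rho_*)$. Define

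$$r_{\theta,t}=\frac{c_*}{c_\theta}\,\partial_zH_t^*(V,Z_t)\,\partial_yQ_{\theta,t}(V,Y_t),\qquad \mathcal K(r)=\frac{r^2-1}2-\log r .$$

Thus $r_{\theta,t}(s)$ is the true local roughness of $Y_t$ at $s$, divided by the roughness that the model assigns to the observed level. The function $\mathcal K$ is positive except at $r=1$.

**Theorem 2.** *For any sequence of distinct sites, almost surely,*

$$\frac{\ell_n(\theta)-\ell_n^*}{n}+\sum_t\int\mathcal K(r_{\theta,t})\,d\pi_n\longrightarrow0 .$$

*The convergence is uniform on compact subsets of $\Theta(Y)$, and the same holds for derivatives in $\theta$ of every order.*

### 2.3 Information in complete and censored data

From now on the data follow (2) with parameter $\theta_0$. With derivatives taken at $\theta_0$, define

$$\psi_t(s,z)=\nabla_\theta\log c_\theta(s)+\partial_z\Big(\frac{\nabla_\theta H_{\theta,t}}{\partial_zH_{\theta,t}}\Big)\{V(s),z\},$$

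$$J=2\sum_t\int\psi_t\{s,Z_t(s)\}\,\psi_t\{s,Z_t(s)\}^\top\,\pi(ds). \tag{5}$$

For a continuous threshold function $u$, let $J_u$ be the same expression with the $t$th integral restricted to the excursion set $\{s:Y_t(s)>u(s)\}$. Convergence in law is called *stable* if it holds jointly with the fields $Y_t$. We write $N$ for a standard normal vector independent of those fields.

**Theorem 3.**

*(a) Let $\Delta_n=n^{-1/2}\nabla\ell_n(\theta_0)$. Almost surely, uniformly for bounded $h$,*

$$\ell_n(\theta_0+h/\sqrt n)-\ell_n(\theta_0)=h^\top\Delta_n-\tfrac12h^\top Jh+o(1).$$

*Moreover, $\Delta_n\to J^{1/2}N$ stably.*

*(b) Suppose that only $\max\{Y_t(s_i),u(s_i)\}$ is observed, and let $\Lambda_n^u(h)$ be the log-likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$. There are functions $\Delta_n^u$ of the censored data such that, for every $h$,*

$$\Lambda_n^u(h)=h^\top\Delta_n^u-\tfrac12h^\top J_uh+o_P(1).$$

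*Moreover, $\Delta_n^u\to J_u^{1/2}N$ stably.*

**Remark 1.** The information is random, and it depends on the design only through $\pi$. The censored likelihood contains Gaussian distribution functions whose dimension is of order $n$, yet its information is just (5) restricted to the excursion set.

### 2.4 Examples

**Example 1 (Gaussian and log-Gaussian fields).** Take $H=\mu+\sigma z$ or its exponential, with constant $\rho$. Then $\psi_t=\nabla\log(\sigma\rho^{-\nu/2})$, so $J$ is deterministic and has rank one. The information about $\log(\sigma^2\rho^{-\nu})$ is $nT/2$, in agreement with the Gaussian theory.

**Example 2 (diffusions).** Take $d=1$ and $\nu=1/2$, with $\rho$ and $H$ not depending on $s$. Then $Y$ is a diffusion, and $\psi_t$ is the derivative in $\theta$ of the logarithm of its diffusion coefficient. Formula (5) becomes that of Dohnal (1987) and Genon-Catalot and Jacod (1993).

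## 3 Bayesian inference

### 3.1 Limit of the posterior

In Example 1, an affine change of the latent field can be absorbed by the parameters. We now show that this is the only obstruction to root-$n$ inference. The following two deterministic conditions exclude it globally and infinitesimally.

**(I1)** For each $\theta\ne\theta_0$ there are a $t$ and a nonempty relatively open set of $s\in\mathcal S$ at which no $b\in\mathbb R$ satisfies

$$H_{\theta,t}\{V(s),\,z\,c_\theta(s)/c_{\theta_0}(s)+b\}=H_{\theta_0,t}\{V(s),z\}\quad\text{for all }z.$$

**(I2)** For each $h\ne0$ there are $t$, $s\in\mathcal S$ and $z$ with $h^\top\psi_t(s,z)\ne0$.

**Theorem 4.** *Assume (I1) and (I2).*

*(a) Almost surely $J$ is positive definite, and there is a sequence $\hat\theta_n\to\theta_0$ with the following property. On each compact subset of $\Theta(Y)$ with $\theta_0$ in its interior, $\hat\theta_n$ is eventually the unique maximizer of $\ell_n$. Moreover, $-n^{-1}\nabla^2\ell_n(\hat\theta_n)\to J$ almost surely, and $(nJ)^{1/2}(\hat\theta_n-\theta_0)\to N$ stably.*

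*(b) Let the prior $\Pi$ have compact support in $\Theta$ and a density that is continuous and positive near $\theta_0$. Then the posterior $\Pi_n$ satisfies*

$$\big\|\Pi_n-\mathcal N\{\hat\theta_n,(nJ)^{-1}\}\big\|_{\rm TV}\longrightarrow0\quad\text{almost surely}. \tag{6}$$

*(c) Let $\Pi$ be any proper prior with a continuous positive density on $\Theta$, and suppose that (I1) and (I2) hold at every parameter value. Then (6) holds for Lebesgue-almost every $\theta_0$.*

**Remark 2.** By Theorem 3(a), $\hat\theta_n$ attains the efficiency bound of Jeganathan (1982) for locally asymptotically mixed normal families.

### 3.2 The scale-aware hierarchical model

We return to (1), as specified in Section 3 of Shi et al. (2024). The $S_{tk}$ have Lévy scale $\gamma$, so $R_t(s)$ has Lévy scale $\bar\gamma(s)=\gamma\{\sum_kw_k(s)^{1/2}\}^2$. Let $\zeta$ be the logarithm of a standard Lévy variable. Equivalently, $e^{-\zeta}$ is chi-squared with one degree of freedom. Put

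$$F_\phi(x)=E\{\operatorname{expit}(x-\phi\zeta)\},\qquad q_\xi(L)=(L^{-\xi}-1)/\xi,$$

with $q_0(L)=-\log L$. Conditionally on the $S_{tk}$, the model with GEV margins has the form (2), where at each $(s,t)$

$$H(z)=\mu+\sigma q_\xi\{L(z)\},\qquad L(z)=-\log F_\phi\{a+\log g(z)\},\qquad a=\phi\log(R/\bar\gamma). \tag{7}$$

The surfaces $\mu,\log\sigma,\xi,\phi,\rho$ and $R$ are linear combinations of known basis functions, with $\phi,\rho,R>0$. We let $\theta$ collect all their coefficients, including the $S_{tk}$, whose Lévy density becomes part of the prior. Then $\Pi_n$ is exactly the posterior of the hierarchical model. We assume:

**(B)** The six surfaces on $\mathcal S\times\{1,\ldots,T\}$ determine $\theta$. The basis functions of $\rho$ are smooth, and the other basis functions and the $w_k^{1/2}$ are of class $C^{\nu'}$.

For $\nu=1/2$, Lipschitz continuity is enough, and the square roots of the kernels used by Shi et al. have this property. Without a time trend, (B) allows $T=1$.

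Identification holds separately at each point. Write $\vartheta=(\mu,\sigma,\xi,\phi,R,\rho)$ for the six local values and $c=\rho^{-\nu/2}$. A dot denotes differentiation in a direction $\dot\vartheta$, and a prime denotes differentiation in $z$.

**Proposition 5.** *For the transformation (7):*

*(a) If, for some $b$, $H_\vartheta(zc/c_0+b)=H_{\vartheta_0}(z)$ for all $z$, then $\vartheta=\vartheta_0$.*

*(b) If $\dot c/c+(\dot H/H')'=0$ for all $z$, then $\dot\vartheta=0$.*

**Theorem 6.** *Under (B) and (D), the scale-aware model satisfies (M), (I1) and (I2) at every $\theta_0$, so Theorems 3 and 4 apply. Whenever (6) holds, we also have the following.*

*(a) Equal-tailed credible intervals for each coordinate of $\theta$, and for each $\phi(s)$, have length of order $n^{-1/2}$ and asymptotically nominal coverage.*

*(b) Let $M_n\to\infty$. Consider the event that $\phi(s)-1/2$ has the correct sign at every $s\in\mathcal S$ with $|\phi_0(s)-1/2|\ge M_n/\sqrt n$. Its posterior probability tends to one in probability.*

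*(c) If $\phi_0(s)=1/2$, the posterior probability that $\phi(s)>1/2$ converges in law to a uniform variable.*

**Remark 3.** One densely observed field therefore recovers the map of local AD and AI, whether or not it contains any extreme values. The proof also covers the Gaussian copula with GEV margins, obtained by fixing $\phi=0$ and $a=0$. In contrast with Example 1, its location, scale, shape and range are all estimable at rate $n^{-1/2}$.

**Remark 4.** Censoring does not remove this information. By Proposition 5(b) and Lemma 10 below, $h^\top J_uh=0$ only if the direction $h$ leaves all six surfaces unchanged on the excursion sets.

### 3.3 Joint and two-step fitting

Let $\eta$ be the vector of GEV coefficients. The usual first step estimates $\eta$ by a stationary point $\tilde\eta_n$ of the likelihood that treats all observations as independent. The remaining parameters are then fitted with $\tilde\eta_n$ held fixed. To compare fits, take a second sequence of sites satisfying (D), and let $\ell'_{n'}$ be the log-likelihood (4) of the same fields at its first $n'$ sites.

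**Theorem 7.** *Assume (B) and (D). Suppose that $\mu$ contains an intercept and that the true shape exceeds $-1$ on $\mathcal S$. Then the following hold almost surely.*

*(a) The true value $\eta_0$ is not a limit point of $\tilde\eta_n$.*

*(b) Let $\tilde\theta_n$ be any sequence with marginal component $\tilde\eta_n$ that eventually stays in a compact subset of $\Theta(Y)$. Then the joint estimator satisfies*

$$\liminf_{n,n'\to\infty}\frac{\ell'_{n'}(\hat\theta_n)-\ell'_{n'}(\tilde\theta_n)}{n'}>0 .$$

**Remark 5.** The advantage of joint fitting is thus a difference between consistency and inconsistency. The independence likelihood sees only the levels of finitely many fields. The joint likelihood also sees how roughness changes with level, and this determines the margins.

## 4 Discussion

We have obtained fixed-domain likelihood and posterior limits for transformed Matérn fields under arbitrary spacing of the sites. For the scale-aware model, they show that stations can substitute for years, that credible intervals are asymptotically calibrated, and that joint fitting is preferable to the usual two-step fit.

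The mechanism deserves attention in applications. The information in (5) comes from local roughness at the levels actually observed, and the parametric form carries it into the tail. Under misspecification, Theorem 2 shows that the fit minimizes a roughness discrepancy in which large values play no special role. Comparing fitted and empirical roughness across levels is therefore a natural model check.

Our results assume known smoothness, no measurement error and fixed $T$. For censored data we have proved the local expansion but not a posterior limit. We also give no finite-sample bounds. The matrix $J$ may be poorly conditioned, and we do not claim that 590 stations are enough to reach the limit.

## Appendix A Technical proofs

Put $m=\nu+d/2$, and fix a smooth compactly supported function $\chi$ that equals one near $\mathcal S$. Constants $C$ do not depend on $n$ or on the sites. Log-likelihoods add over independent replicates, so we take $T=1$ in Sections A.1–A.4.

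### A.1 Properties of the nonstationary Matérn covariance

For $\lambda\ge1$, define

$$K_\lambda(s-s')=\lambda^{-2\nu}\mathcal M_\nu(\lambda\|s-s'\|)=\kappa\int e^{i\omega^\top(s-s')}(\lambda^2+\|\omega\|^2)^{-m}d\omega,$$

where $\kappa$ is a normalizing constant. We regard kernels as bilinear forms on distributions, and give the Sobolev space $W^{-m,2}(\mathbb R^d)$ the norm $\|\alpha\|^2=K_1(\alpha,\alpha)$. Let $\mathcal H$ be its closed subspace of distributions supported in $\mathcal S$. It contains the point masses because $m>d/2$.

We recall two facts about pseudodifferential operators (Hörmander, 1985, Section 18.1). Let $p(s,s',\omega)$ be compactly supported in $(s,s')$ and belong to the symbol class $S^{-2m}$.

- The kernel $\int e^{i\omega^\top(s-s')}p\,d\omega$ defines a bounded form on $W^{-m,2}$, with norm controlled by finitely many seminorms of $p$.
- If also $p(s,s,\omega)\in S^{-2m-1}$, the operator gains one further derivative. The form is then compact by Rellich's theorem.

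**Lemma 8.** *The following hold, with constants that are locally uniform in $\theta$.*

*(a) The form $\mathcal C_\theta(\chi\alpha,\chi\alpha')$ and all its $\theta$-derivatives are bounded on $W^{-m,2}$.*

*(b) For smooth $b$ and $b'$, the form $\mathcal C_\theta(b\alpha,b'\alpha')-K_1(bb'c_\theta^2\alpha,\alpha')$ is compact on $\mathcal H$.*

*(c) $\mathcal C_\theta(\alpha,\alpha)\ge C^{-1}\|\alpha\|^2$ on $\mathcal H$.*

*Proof.* We drop $\theta$. A change of variables gives

$$\mathcal C(s,s')=\kappa\{\rho(s)\rho(s')\}^{d/4}\int e^{i\omega^\top(s-s')}(1+\bar\rho\|\omega\|^2)^{-m}d\omega .$$

After multiplication by $\chi(s)\chi(s')$, this amplitude and its $\theta$-derivatives lie in $S^{-2m}$, which proves (a). On the diagonal it differs from $\kappa\rho^{-\nu}(1+\|\omega\|^2)^{-m}$ by a symbol of order $-2m-2$, which proves (b).

For (c), write $(1+x)^{-m}=\Gamma(m)^{-1}\int_0^\infty v^{m-1}e^{-v(1+x)}dv$. For smooth compactly supported $\alpha$, this gives

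$$\mathcal C(\alpha,\alpha)=\frac{\kappa}{\Gamma(m)}\iint v^{m-1}e^{-v}\Big|\big\langle\alpha,\ \rho(s)^{d/4}e^{i\omega^\top s-v\rho(s)\|\omega\|^2/2}\big\rangle\Big|^2d\omega\,dv .$$

By mollification and Fatou's lemma, the same formula holds with $\ge$ for $\alpha\in\mathcal H$. If $\mathcal C(\alpha,\alpha)=0$, the continuous integrand vanishes identically. Letting $v\downarrow0$ shows that $\rho^{d/4}\alpha$ has zero Fourier transform, so $\alpha=0$.

Now suppose that $\|\alpha_k\|=1$ and $\mathcal C(\alpha_k,\alpha_k)\to0$. By weak lower semicontinuity and the previous paragraph, $\alpha_k\to0$ weakly. Part (b), applied to $\mathcal C$ and to $K_1$, gives $\mathcal C(\alpha_k,\alpha_k)-\|c\alpha_k\|^2\to0$. Hence $\|c\alpha_k\|\to0$. This is impossible because multiplication by $c$ is invertible on $\mathcal H$. Local uniformity follows from continuity in $\theta$. ∎

We restrict these forms to the span of $\delta_{s_1},\ldots,\delta_{s_n}$, and write $\mathbf K_\lambda$ for the matrix of $K_\lambda$. Then

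$$C^{-1}\mathbf K_1\le\Sigma_\theta\le C\mathbf K_1,\qquad \|\Sigma_\theta^{-1/2}(\partial_\theta^k\Sigma_\theta)\Sigma_\theta^{-1/2}\|_{\rm op}\le C_k. \tag{8}$$

If $B_n$ is the matrix of a compact form, the trace norm of $\Sigma_\theta^{-1/2}B_n\Sigma_\theta^{-1/2}$ is at most the sum of the $n$ largest singular values of that form with respect to $\mathcal C_\theta$. It is therefore $o(n)$.

Let $\Gamma_b=\operatorname{diag}\{b(s_i)\}$, and let $\Sigma_*$ be the covariance matrix for $\rho_*$. For smooth $b$ and $f=bc_*/c_\theta$, Lemma 8(b) gives $\Gamma_b\Sigma_*\Gamma_b=\Gamma_{f^2}\Sigma_\theta+B_n$ for such a matrix $B_n$. Hence

$$\operatorname{tr}(\Sigma_\theta^{-1}\Gamma_b\Sigma_*\Gamma_b)=n\int(bc_*/c_\theta)^2d\pi_n+o(n). \tag{9}$$

For $b=c_\theta/c_*$ we have $f=1$. The eigenvalues of $\Sigma_\theta^{-1}\Gamma_b\Sigma_*\Gamma_b$ then lie in a fixed compact subset of $(0,\infty)$, and their distances from one sum to $o(n)$. Hence

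$$\log\det\Sigma_\theta-\log\det\Sigma_*=2n\int\log(c_\theta/c_*)\,d\pi_n+o(n). \tag{10}$$

### A.2 Proof of Proposition 1

For a function $f$ with values $f_n$ at the sites, put

$$|f|_\lambda=(f_n^\top\mathbf K_\lambda^{-1}f_n)^{1/2},\qquad [f]_\lambda=\max_{|k|\le\lceil m\rceil}\lambda^{-|k|}\|\partial^kf\|_\infty .$$

The first quantity is the smallest norm of an interpolant of $f_n$ in the reproducing kernel Hilbert space of $K_\lambda$. That space is $W^{m,2}$, with norm proportional to $\lambda^\nu\|f(\cdot/\lambda)\|_{W^{m,2}}$. We have

$$|f|_1\le|f|_\lambda,\qquad |bf|_\lambda\le C[b]_\lambda|f|_\lambda,\qquad |b|_\lambda\le C[b]_\lambda\lambda^\nu\sqrt n. \tag{11}$$

The first inequality holds because $\mathbf K_\lambda\le\mathbf K_1$. By scaling, it suffices to check the other two for $\lambda=1$ and arbitrary sites in $\mathbb R^d$. The second holds because functions with $\lceil m\rceil$ bounded derivatives are multipliers of $W^{m,2}$. For the third, take a smooth partition of unity on the unit lattice and add up the at most $Cn$ terms whose supports contain a site. The sum interpolates the constant one and has squared norm at most $Cn$. The second inequality then completes the bound.

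Replace $V$ and $Z$ by $\chi V$ and $\chi Z$, and put $U=(V,Z)$. Let $\Upsilon$ be smooth, even, compactly supported and equal to one on the unit ball. Obtain $U_{\le j}$ by applying the Fourier multiplier $\Upsilon(2^{-j}\omega)$, and put

$$U_{>j}=U-U_{\le j},\qquad D_j=U_{\le j+1}-U_{\le j}.$$

Fix a noninteger $\beta\in(\nu/2,\nu)$. By Lemma 8(a), linear functionals of $Z$ have variances bounded by a constant times those for a stationary Matérn field. Kolmogorov's criterion, applied to the mean-square derivatives, gives $E\|Z\|_{C^\beta}<\infty$.

Below, $\Xi$ denotes finite random constants that do not depend on $n$, $j$ or $F$. Their laws are tight when $\rho_*=\rho_\theta$ and $\theta$ ranges over a compact set. The usual Littlewood–Paley bounds give

$$[U_{\le j}]_{2^j}\le\Xi,\qquad[D_j]_{2^j}\le\Xi2^{-j\beta}. \tag{12}$$

We also claim that

$$|V_{>j}|_{2^j}\le C\sqrt n\,2^{-j(\nu'-\nu)},\qquad|Z_{>j}|_{2^j}\le\Xi\sqrt{n+j},\qquad|Z|_1\le\Xi\sqrt n. \tag{13}$$

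For the first bound, the $V$-component of $D_i$ has $[\,\cdot\,]_{2^i}\le C2^{-i\nu'}$. Apply (11), use that $|\cdot|_\lambda$ increases with $\lambda$, and sum over $i\ge j$.

For the second bound, observe that

$$|1-\Upsilon(2^{-j}\omega)|^2(1+\|\omega\|^2)^{-m}\le C(4^j+\|\omega\|^2)^{-m}.$$

By Lemma 8(a), the covariance matrix of $Z_{>j}$ at the sites is therefore at most $C\mathbf K_{2^j}$. Thus $|Z_{>j}|_{2^j}^2$ is stochastically bounded by $C$ times a chi-squared variable with $n$ degrees of freedom. That variable exceeds $x(n+j)$ with probability at most $2^{n/2}e^{-x(n+j)/4}$, and we sum over $n$ and $j$. The third bound is proved in the same way.

**Lemma 9.** *There are $\epsilon>0$ and finite random constants $\Xi_k$ with the following property. For every smooth compactly supported $F$ and all $k\ge0$ and $n\ge1$,*

$$|F(U)-\partial_zF(U_{\le k})Z|_1\le\|F\|\,(\Xi_k+\Xi2^{-k\epsilon}\sqrt n),\qquad |F(U)|_1\le\Xi\|F\|\sqrt n,$$

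*where $\|F\|$ is the $C^{\lceil m\rceil+2}$ norm.*

*Proof.* Put $A_j=F(U_{\le j})+\nabla F(U_{\le j})^\top U_{>j}$. Then $A_j\to F(U)$ uniformly, and $A_{j+1}-A_j=G_j+b_j^\top U_{>j+1}$, where

$$G_j=F(U_{\le j+1})-F(U_{\le j})-\nabla F(U_{\le j})^\top D_j,\qquad b_j=\nabla F(U_{\le j+1})-\nabla F(U_{\le j}).$$

Taylor's formula with integral remainder, the chain rule and (12) give

$$[G_j]_{2^j}\le\Xi\|F\|2^{-2j\beta},\qquad [b_j]_{2^j}\le\Xi\|F\|2^{-j\beta}.$$

By (11) and (13),

$$|A_{j+1}-A_j|_1\le\Xi\|F\|\sqrt n\,\big\{2^{-j(2\beta-\nu)}+2^{-j\beta}\sqrt{j+2}\big\}.$$

Since $2\beta>\nu$, the sum over $j\ge k$ is at most $\Xi\|F\|\sqrt n\,2^{-k\epsilon}$. Finally,

$$A_k-\partial_zF(U_{\le k})Z=\{F(U_{\le k})-\partial_zF(U_{\le k})Z_{\le k}\}+\nabla_vF(U_{\le k})^\top V_{>k}.$$

The term in braces is interpolated by its product with $\chi$, whose $W^{m,2}$ norm is at most $\Xi_k\|F\|$. By (11) and (13), the last term has norm at most $\Xi\|F\|\sqrt n\,2^{-k(\nu'-\nu)}$. This proves the first assertion. Taking $k=0$ and using $|Z|_1\le\Xi\sqrt n$ gives the second. ∎

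*Proof of Proposition 1.* First let $F=b(s)z$, with $b$ smooth and deterministic. The quadratic form is then a sum of $n$ independent chi-squared variables with bounded weights, and its mean is (9). Bernstein's inequality and the Borel–Cantelli lemma give the assertion almost surely for each $(b,\theta)$.

By (8), (11) and (13), the normalized forms are equicontinuous in $\theta$, and in $b$ for the $C^{\lceil m\rceil}$ norm. Using a countable dense set, we obtain the assertion for all $(b,\theta)$ on a single event of probability one.

For general $F$, multiply by a cutoff that equals one near $U(\mathcal S)$, and apply the case just proved to $b=\chi\,\partial_zF(U_{\le k})$. By Lemma 9 and (8), the square roots of the two normalized quadratic forms differ by at most $C\Xi\|F\|2^{-k\epsilon}+o(1)$. As $k\to\infty$, $b$ converges to $\partial_zF(U)$ uniformly on $\mathcal S$. ∎

**Lemma 10.** *Assume (D). Almost surely, the following holds for every relatively open $O\subset\mathcal S$ and every $F$ that is smooth near $U(O)$. If $F(U)=0$ on $O$, then $\partial_z^kF(U)=0$ on $O$ for all $k$.*

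*Proof.* Let $b(s)$ be a smooth cutoff whose support meets $\mathcal S$ only inside $O$. Applying Proposition 1 to $bF$ gives $\int\{(c_*/c_\theta)b\,\partial_zF(U)\}^2d\pi=0$. Continuity and the full support of $\pi$ give $\partial_zF(U)=0$ on $O$. Now iterate. ∎

### A.3 Proof of Theorem 2

Fix $\theta\in\Theta(Y)$, and put $F_\theta(v,z)=Q_\theta\{v,H^*(v,z)\}$. Then $z_\theta$ is the vector of values of $F_\theta(U)$, and $r_\theta=(c_*/c_\theta)\partial_zF_\theta(U)$. Proposition 1, the law of large numbers for the chi-squared term in $\ell_n^*$, and (10) give

$$\frac{\ell_n(\theta)-\ell_n^*}n=\int\Big\{-\frac{r_\theta^2}2+\frac12-\log\frac{c_\theta}{c_*}+\log\partial_zF_\theta(U)\Big\}d\pi_n+o(1).$$

The integrand is $-\mathcal K(r_\theta)$, so the convergence holds at every $\theta\in\Theta(Y)$.

Each $\theta$-derivative of the quadratic term in (4) is a finite sum of terms $(\partial^iz_\theta)^\top(\partial^j\Sigma_\theta^{-1})(\partial^kz_\theta)$. By (8) and Lemma 9, these are $O(n)$, locally uniformly on $\Theta(Y)$. Derivatives of the log-determinant are traces of bounded $n\times n$ matrices by (8), so they are also $O(n)$. The same is clear for the Jacobian term.

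The functions in the theorem thus have derivatives of every order that are locally bounded, uniformly in $n$. By the Arzelà–Ascoli theorem, pointwise convergence implies locally uniform convergence of all derivatives. ∎

### A.4 Proof of Theorem 3

**(a)** At $\theta_0$ we have $r_\theta=1$ and $\nabla r_\theta=-\psi(s,Z)$. Also $\mathcal K'(1)=0$ and $\mathcal K''(1)=2$. Theorem 2 and Taylor's formula give the expansion.

Put $\theta_n=\theta_0+h/\sqrt n$ and $\Lambda_n=\ell_n(\theta_n)-\ell_n(\theta_0)$. Likelihood ratios have mean at most one. Applying this with $\pm h$ in the expansion shows that $\Delta_n$ is tight.

We next prove contiguity. Given $\epsilon>0$, there is an $M$ such that $\Xi\le M$ and $\sup_{\mathcal S}|Z|\le M$ with probability at least $1-\epsilon$, under every $\theta_n$. For $\theta$ and $\theta'$ close enough to $\theta_0$, the maps $Q_\theta\circ H_{\theta'}$ are defined on a fixed neighborhood of $V(\mathcal S)\times[-M,M]$, with bounded derivatives.

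The bounds in Section A.3 therefore show that, under $\theta_n$, $n^{-1}\nabla^2\ell_n$ is bounded in probability, uniformly on balls of radius $O(n^{-1/2})$ about $\theta_0$. Expanding about $\theta_n$ and repeating the argument with $\pm h$ shows that $\Lambda_n$ is tight under $\theta_n$. Hence the laws of the data under $\theta_n$ are contiguous to those under $\theta_0$. In particular, $e^{\Lambda_n}$ is uniformly integrable under $\theta_0$, with mean tending to one.

Take a subsequence along which $(\Delta_n,J,Y)$ converges in law to $(\Delta,J,Y)$. Let $G$ be a bounded continuous function of $Y(s_1),\ldots,Y(s_k)$. Finite-dimensional laws are weakly continuous in $\theta$, so

$$E\big[G\exp(h^\top\Delta-\tfrac12h^\top Jh)\big]=\lim E_{\theta_0}(Ge^{\Lambda_n})=\lim E_{\theta_n}G=E_{\theta_0}G .$$

The sites are dense in $\mathcal S$, so these functions generate $\sigma(Y)$, and $J$ is $\sigma(Y)$-measurable. It follows that $E(e^{h^\top\Delta}\mid Y)=e^{h^\top Jh/2}$. Thus $\Delta$ is conditionally $\mathcal N(0,J)$, along every convergent subsequence.

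**(b)** We bracket the censored data between two uncensored subsamples. For the general theory of information loss in local experiments, see Le Cam and Yang (1988).

*Step 1: subsamples.* Partition $\mathcal S$ into finitely many cells of diameter at most $\delta$, using cubes with $\pi$-null boundaries. For a union $A$ of cells, let $\Delta_n^A$ be $n^{-1/2}$ times the score of the observations in $A$. Let $\Delta_n^{A,k}$ be the same quantity with $s_1,\ldots,s_k$ added, and let $J^A$ be (5) restricted to $A$. The proof of (a) applies to each of these subsamples, with information $J^A$.

Consider two nested subsamples, with scores $\Delta_n^{(1)},\Delta_n^{(2)}$ and information matrices $J^{(1)}\le J^{(2)}$. The quotient of their likelihood ratios has conditional mean at most one given the smaller sample. Let $\mathcal E$ be an event determined by finitely many observations of the smaller sample. Markov's inequality with $\pm h$ gives

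$$\limsup_nP\big\{\mathcal E,\ |h^\top(\Delta_n^{(2)}-\Delta_n^{(1)})|>x+\tfrac12h^\top(J^{(2)}-J^{(1)})h\big\}\le2e^{-x}P(\mathcal E). \tag{14}$$

Since $h$ may be arbitrarily large, $\Delta_n^{A,k}-\Delta_n^A\to0$ in probability. Letting $k$ increase has two consequences. First, $\Delta_n^A\to(J^A)^{1/2}N$ stably with respect to the whole field. Second, (14) holds for unions of cells $A\subset A'$ and every $\mathcal E\in\sigma(Y)$.

*Step 2: brackets.* Let $A^-$ be the union of the cells on which $\inf(Y-u)>0$, and let $A^+$ be the union of those on which $\sup(Y-u)>0$. By Fubini's theorem, $\pi\{Y=u\}=0$ almost surely. Hence $J^{A^\pm}\to J_u$ as $\delta\to0$.

Sum (14) over the possible values of $(A^-,A^+)$, and again take $h$ large. This shows that $\Delta_n^{A^+}-\Delta_n^{A^-}\to0$ in probability as $n\to\infty$ and then $\delta\to0$. Put

$$W_n=\exp(h^\top\Delta_n^{A^-}-\tfrac12h^\top J^{A^-}h).$$

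*Step 3: comparison.* Write $P'$ for the law of the first $n$ observations under $\theta_n$, and fix $\epsilon>0$. Up to $o(1)$ in $L^1$, the likelihood ratio of any statistic is a conditional expectation of $e^{\Lambda_n}$. We can therefore choose $x$ so that, for large $n$, truncating any such ratio at $x$ changes it by at most $\epsilon$ in $L^1$.

Take $\delta$ small. Choose $k$ and a union of cells $B$, depending only on $Y(s_1),\ldots,Y(s_k)$, so that $P(B\ne A^+)$ is small. Consider the sequential sample consisting of these $k$ sites and then the sites in $B$. Its likelihood ratio $W_n^B$ is that of the realized subsample. By Step 2, it is close to $W_n$ in probability.

Both $A^-$ and $J^{A^-}$ are functions of the censored path, so they can be approximated in probability using finitely many censored observations. The score $\Delta_n^{A^-}$ uses only values above the threshold. Hence there is a function $\tilde W_n\in[0,x]$ of the censored data with $\limsup E|W_n^B-\tilde W_n|\le2\epsilon$.

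Let $\mathcal G_n$ be the event that none of the first $n$ sites outside $B$ exceeds the threshold. We have $P(\mathcal G_n^c)\le P(B\ne A^+)$. By contiguity, we may therefore arrange that $\limsup\{P'(\mathcal G_n^c)+xP(\mathcal G_n^c)\}\le\epsilon$.

Every event $\mathcal E$ determined by the censored data agrees on $\mathcal G_n$ with an event determined by the sequential sample. Consequently,

$$\limsup_n\sup_{\mathcal E}|P'(\mathcal E)-E(\tilde W_n;\mathcal E)|\le3\epsilon .$$

The censored likelihood ratio is thus asymptotically within $6\epsilon$ of $\tilde W_n$ in $L^1$, and so it is close to $W_n$ in probability. Since $\log W_n$ is asymptotically tight, uniformly in $\delta$, we obtain

$$\Lambda_n^u(h)-h^\top\Delta_n^{A^-}+\tfrac12h^\top J_uh\to0$$

in probability as $n\to\infty$ and then $\delta\to0$.

Define the $j$th coordinate of $\Delta_n^u$ as $\{\Lambda_n^u(\mathbf e_j)-\Lambda_n^u(-\mathbf e_j)\}/2$, where $\mathbf e_j$ is the $j$th unit vector. Then $\Delta_n^u-\Delta_n^{A^-}\to0$ in the same sense, and both assertions follow. ∎

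### A.5 Proof of Theorem 4

*Identification.* Suppose that $h^\top Jh=0$. Then $h^\top\psi_t\{s,Z_t(s)\}=0$ on $\mathcal S$ for every $t$. By Lemma 10 and analyticity, $h^\top\psi_t(s,\cdot)$ vanishes identically. By (I2), $h=0$.

Suppose next that $r_{\theta,t}$ is defined and equal to one on a relatively open set. At each point $s$ of that set, Lemma 10 shows that $Q_{\theta,t}\circ H_{\theta_0,t}$ is affine near $Z_t(s)$, with slope $c_\theta(s)/c_{\theta_0}(s)$. By analytic continuation, the identity in (I1) holds there for some $b$. Therefore

$$\sum_t\int\mathcal K(r_{\theta,t})\,d\pi>0\qquad\text{for all }\theta\in\Theta(Y)\setminus\{\theta_0\}. \tag{15}$$

*Local analysis.* By Theorem 2, there is a random closed ball $\mathcal B_0\subset\Theta(Y)$ centered at $\theta_0$ on which eventually $\nabla^2\ell_n\le-nJ/4$. Also $n^{-1}\nabla\ell_n(\theta_0)\to0$. Hence $\ell_n$ has a unique maximizer $\hat\theta_n$ in $\mathcal B_0$, and $\hat\theta_n\to\theta_0$.

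Taylor's formula gives $\sqrt n(\hat\theta_n-\theta_0)=\{J+o(1)\}^{-1}\Delta_n$. Together with (15) and Theorems 2 and 3, this proves (a).

The function $\ell_n(\hat\theta_n+h/\sqrt n)-\ell_n(\hat\theta_n)$ converges to $-h^\top Jh/2$, and it is at most $-h^\top Jh/8$ while the argument stays in $\mathcal B_0$. Shrink $\mathcal B_0$, if necessary, so that the prior density is continuous on it. Dominated convergence then proves (6) for the posterior restricted to $\mathcal B_0$. It also shows that $\int_{\mathcal B_0}e^{\ell_n(\theta)-\ell_n(\theta_0)}d\Pi$ is eventually at least a random positive multiple of $n^{-p/2}$.

*Distant parameters.* We show that every $\theta_1\ne\theta_0$ in $\Theta$ has a neighborhood on which the corresponding integral is exponentially small. This needs a separate argument because $\theta_1$ may lie outside $\Theta(Y)$.

If $e_{\theta_1,t}(V,Y_t)<0$ somewhere on $\mathcal S$, then this holds at some site. The likelihood is then eventually zero near $\theta_1$.

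Otherwise, each set $\{e_{\theta_1,t}(V,Y_t)>0\}$ is dense in $\mathcal S$. Indeed, if the function vanished on a relatively open set, Lemma 10 would give $\partial_ye\,\partial_zH=0$ there, contrary to (M). By (I1) and the identification argument, there are then a $t$ and a closed ball $B$ such that $r_{\theta_1,t}$ is defined and different from one throughout $B\cap\mathcal S$. We can take $B$ from a fixed countable family of balls with $\pi(B)>0$ and $\pi(\partial B)=0$.

Let $\ell_n^B$ be the log-likelihood of the observations of replicate $t$ in $B$. By Theorem 2 applied to $B\cap\mathcal S$, there is an $\epsilon>0$ such that eventually $\ell_n^B(\theta)-\ell_n^B(\theta_0)\le-\epsilon n$ on a neighborhood of $\theta_1$.

Let $W_n(\theta)$ be the conditional likelihood ratio of all other observations given these, set to zero when $\ell_n^B(\theta)=-\infty$. Its mean is at most one. By Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma, eventually $\int W_n\,d\Pi\le n^2$. This holds almost surely for all $t$ and all balls in the family. The integral over the neighborhood is thus at most $n^2e^{-\epsilon n}$. A finite covering proves (b).

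For (c), let $\Theta_j$ be increasing compact sets whose interiors exhaust $\Theta$. The argument above proves (6) for the posterior restricted to each sufficiently large $\Theta_j$. When $\theta_0$ is drawn from $\Pi$, the sequence $\Pi_n(\Theta_j^c)$ is a bounded martingale in $n$. Its limit has mean $\Pi(\Theta_j^c)$ and decreases in $j$, so it tends to zero almost surely as $j\to\infty$. Fubini's theorem gives (c). ∎

### A.6 Proofs of Proposition 5 and Theorem 6

We begin with the tails of $L$. The variable $\zeta$ has all moments. Also $Ee^{-x\zeta}<\infty$ for all $x>0$, and $Ee^{\epsilon\zeta}<\infty$ for $0<\epsilon<1/2$. As $x\to-\infty$, it follows that

$$F_\phi(x)\sim e^xE(e^{-\phi\zeta}),\qquad \partial_x\log F_\phi=1+O(e^x),\qquad \partial_\phi\log F_\phi=O(1).$$

Mills' ratio then gives, as $z\to-\infty$,

$$L=z^2/2+\log|z|+O(1),\qquad L'=z+O(1/|z|),\qquad\dot L=O(1). \tag{16}$$

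In the upper tail, put $\bar F=1-F_\phi$. For a small $\epsilon>0$, we have $\bar F(x)\le Ce^{-\epsilon x}$ and $|\partial_xF_\phi|\le\bar F$. Hölder's inequality gives $|\partial_\phi F_\phi|\le C_k\bar F^{1-1/k}$ for every $k>1$. Hence, for some $\epsilon'>0$, as $z\to+\infty$,

$$L\le Ce^{-\epsilon'z^2},\qquad L'/L=O(z),\qquad\dot L/L=O(L^{-1/k}). \tag{17}$$

*Proof of Proposition 5(a).* Put $\lambda=c/c_0$, $L_1(z)=L_\vartheta(\lambda z+b)$ and $L_0=L_{\vartheta_0}$. Differentiating the assumed identity gives

$$\sigma L_1^{-\xi-1}L_1'=\sigma_0L_0^{-\xi_0-1}L_0'.$$

By (16), $\xi=\xi_0$ and $\sigma\lambda^{-2\xi}=\sigma_0$.

If $\xi=0$, then $\sigma=\sigma_0$ and $L_1/L_0$ is constant. If $\xi\ne0$, the two transformations have the same range and hence the same finite endpoint. So $\sigma L_1^{-\xi}=\sigma_0L_0^{-\xi}$, and again $L_1/L_0$ is constant. By (16), the constant is $\lambda^2$, and

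$$\lambda bz+(1-\lambda^2)\log|z|=O(1)\qquad(z\to-\infty).$$

Thus $b=0$ and $\lambda=1$. It follows that $\rho=\rho_0$, $\sigma=\sigma_0$, $L_1=L_0$ and $\mu=\mu_0$.

Finally, $x\mapsto F_\phi(a+x)$ is the distribution function of $\phi\zeta-a$ plus an independent logistic variable. Comparing variances gives $\phi=\phi_0$. Comparing means gives $a=a_0$, so $R=R_0$. ∎

*Proof of Proposition 5(b).* Put $\lambda=\dot c/c$. Integration gives $\dot H=-(\lambda z+b)H'$ for some $b$. By (7), this is

$$A(L):=L^\xi\Big(\frac{\dot\mu}\sigma+\frac{\dot\sigma}\sigma q_\xi(L)+\dot\xi\,\partial_\xi q_\xi(L)\Big)=\frac{\dot L+(\lambda z+b)L'}{L}. \tag{18}$$

The function $A$ is a linear combination of $L^\xi,1,\log L$ when $\xi\ne0$, and of $1,\log L,\log^2L$ when $\xi=0$. In both cases its three coefficients are an invertible linear function of $(\dot\mu,\dot\sigma,\dot\xi)$.

By (16), the right side of (18) is bounded as $z\to-\infty$, where $L\to\infty$. If $\xi\ge0$, this forces $A$ to be constant. If $\xi<0$, it removes the term in $\log L$. In that case (17), with $k>1/|\xi|$, shows that the right side is $o(L^\xi)$ as $z\to+\infty$, which removes the term in $L^\xi$.

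Thus $A$ equals a constant $A_0$ in every case. Substituting (16) into (18) gives

$$(\lambda-A_0/2)z^2+bz-A_0\log|z|=O(1).$$

Hence $A_0=\lambda=b=0$. This gives $\dot\mu=\dot\sigma=\dot\xi=\dot\rho=0$ and $\dot L\equiv0$. The last identity says that

$$E\{(\dot a-\dot\phi\zeta)\operatorname{expit}'(x-\phi\zeta)\}=0\qquad\text{for all }x.$$

Integrating against $1$ and $x$ gives $E(\dot a-\dot\phi\zeta)=0$ and $E\{\zeta(\dot a-\dot\phi\zeta)\}=0$. Therefore $\dot\phi=\dot a=0$, and so $\dot R=0$. ∎

*Proof of Theorem 6.* Let $V$ consist of the coordinates, the basis functions and the $w_k^{1/2}$. The logistic function and all its derivatives are bounded and holomorphic on a strip about the real axis. Since $\zeta$ has all moments, $F_\phi$ is smooth in $(\phi,x)$, and both $F_\phi$ and $\partial_\phi F_\phi$ are analytic in $x$. Thus (M) holds with $e=1+\xi(y-\mu)/\sigma$.

By (B), a change in $\theta$ changes one of the six surfaces on a relatively open set. Likewise, a nonzero direction $h$ gives $\dot\vartheta\ne0$ at some $(s,t)$. Proposition 5 now gives (I1) and (I2).

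Part (a) follows from (6) and Theorem 4(a), since $\phi(s)$ is a nonzero linear functional of $\theta$. Part (b) follows in the same way, using $\sup_{\mathcal S}|\phi-\phi_0|\le C\|\theta-\theta_0\|$. In (c), the posterior probability equals $\Phi(x_n)+o(1)$, where $x_n$ is the studentized error of the estimate of $\phi(s)$. By Theorem 4(a), $x_n$ is asymptotically standard normal. ∎

### A.7 Proof of Theorem 7

**(a)** The derivative of the GEV log-density with respect to its location is $\sigma^{-1}L^\xi(1+\xi-L)$, where $L$ is minus the logarithm of the distribution function. If a subsequence of $\tilde\eta_n$ converges to $\eta_0$, the score equation for the intercept gives in the limit

$$\Psi:=\sum_t\int\sigma^{-1}L_t^\xi(1+\xi-L_t)\,d\pi=0 .$$

Here $L_t=L\{Z_t(s)\}$ is given by (7) at the true parameter. We show that $P(\Psi=0)=0$.

By Lemma 8(c), $|\langle\alpha,1\rangle|^2=|\langle\alpha,\chi\rangle|^2\le C\,\mathcal C_{\theta_0}(\alpha,\alpha)$ on $\mathcal H$. So the constant function on $\mathcal S$ belongs to the Cameron–Martin space of $Z_1$. We can therefore write $Z_1=Z_1^\circ+\tau$, where $\tau$ is a nondegenerate normal variable independent of the field $Z_1^\circ$.

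Condition on $Z_1^\circ$ and on the other replicates. Then $\Psi$ is a real analytic function of $\tau$, because its integrand extends holomorphically near each real $\tau$, uniformly over the compact set $\mathcal S$. As $\tau\to-\infty$, $L_1\to\infty$ uniformly, and $\Psi\to-\infty$ because $\xi>-1$. Hence $\Psi$ has at most countably many zeros in $\tau$, and $P(\Psi=0)=0$.

**(b)** By (a), the sequence $\tilde\theta_n$ eventually stays in a compact subset of $\Theta(Y)$ that excludes $\theta_0$. Apply Theorem 2 to the held-out sites. The limiting discrepancy is continuous in $\theta$, so by (15) it is bounded below on that compact set by a positive number. At $\hat\theta_n$ the discrepancy tends to zero, because $\hat\theta_n\to\theta_0$. Subtracting the two limits proves the assertion. ∎
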